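# A Sharp Teacher-Size Law for Knowledge Distillation between Linear Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Why train a large model when only a small one will be kept? We study this question for linear classifiers trained with the full-batch cross-entropy loss. The number of samples $M$, the student size $N$ and the teacher size $P$ grow proportionally, and the additional features of the teacher are pure noise. For Gaussian inputs labelled by a halfspace with a fixed rate of random flips, and $M/N$ large, we prove that the best excess error of the student is of order
$$\min\Big\{\sqrt{N/M},\ N/\min(P,M)\Big\}.$$
The lower bound covers every regularizer, optimizer and distillation schedule that makes $o(N/\log N)$ full-batch passes at polynomial precision. The upper bound is attained by ordinary distillation, alternated between teacher and student. A large teacher therefore changes the exponent of the learning curve, which self-distillation within this budget cannot do. For general label models we obtain the exact optimal accuracy, away from its discontinuities, from a $2\times2$ recursion. The resulting limit is independent of $P$ when the labels follow a logistic law, as in a Gaussian mixture. For every other smooth label model it depends on $P$ once $M/N$ is large.

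## I. Introduction

Small networks are often obtained by training a large one and then fitting the small one to its outputs. This procedure, Knowledge Distillation (KD) [1], is puzzling when both models use the same training set. The teacher brings no new data, so one may suspect that a better regularizer or optimizer would do as well without it.

Saglietti and Zdeborová [2] examined this suspicion with the replica method, for a linear teacher and a smaller linear student on a Gaussian mixture. Distilling a ridge-regularized teacher matched a tuned ridge penalty on the student, and did not improve on it. They asked whether this limitation persists beyond their model. They also found that an idealized optimal teacher gave accuracies that seemed out of reach of direct regularization. To prove a statement of the second kind, one needs a lower bound that does not depend on how the student is regularized.

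Later work has sharpened the picture. In linear regression, self-distillation can improve on ridge [3–5] and is optimal among spectral shrinkage estimators [6]. In random feature regression, a student can improve the scaling exponent of a badly tuned teacher, but not that of a well tuned one [7]. In generalized linear models, distilling a larger maximum likelihood teacher returns the same solution as direct training [8]. Under label noise, repeated self-distillation has been analyzed with replicas [9], and optimal retraining rules that read each label individually have been derived from approximate message passing (AMP) [10]. Dependence on teacher size has been measured empirically [11]. We know of no earlier result that determines what a teacher of a given size makes possible.

To fix notation, let $X\in\mathbb R^{M\times P}$ have rows $x_\mu$, and let $y\in\{\pm1\}^M$. A model with logit $h$ predicts the mean label $\tanh h$. Its cross-entropy against a target $t\in[-1,1]$ is $\ell(t,h)=\log(2\cosh h)-th$. Given teacher logits $\tilde h_\mu$, a mixing parameter $\chi$, a temperature $T$ and a penalty $\mathcal R$, one *generation* of KD minimizes
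$$
\sum_{\mu=1}^M\Big[(1-\chi)\,\ell(y_\mu,x_\mu\cdot w)+\chi\,\ell\big(\tanh(\tilde h_\mu/T),x_\mu\cdot w\big)\Big]+\mathcal R(w). \tag{1}
$$
A *student* is a vector $w$ supported on the first $N$ coordinates.

### A. Main contributions

We work in the proportional limit, with the data of Section III and the full-batch procedures of Section II, which make $o(N/\log N)$ passes.

- For the noisy perceptron with $M/N$ large, we determine the best excess error as a function of $M$, $N$ and $P$, up to constants. A teacher improves its order only when $P\gg\sqrt{NM}$. The error then decreases as $N/P$, until $P$ is of order $M$.
- Repeated use of (1), with $\chi\in[0,1]$ and $\mathcal R=0$, attains this law.
- For general label models, a matrix recursion gives the exact optimum wherever its limit is continuous in the parameters.
- Among smooth label models, teacher size is irrelevant at all sample sizes exactly when the label law is logistic. The Gaussian mixture of [2] has such a label law.

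These results concern the full-batch cross-entropy loss. Other losses, per-sample weights and mini-batches extract more from the labels, and the dependence on $P$ in our lower bound does not apply to them. The rate $N/M$ itself is classical for bounded label noise, up to logarithms [12]. What we determine is the size of the teacher needed to reach it through (1).

Section II defines the class of procedures and Section III the data. Section IV gives the recursion, Section V the results, and Section VI some open questions. Proofs are in the appendices.

## II. A framework for distillation pipelines

The gradient of the data term in (1) is
$$
X^\top\tanh(Xw)-(1-\chi)X^\top y-\chi X^\top\tanh(\tilde h/T).
$$
The labels enter only through the Hebbian vector $u=X^\top y$. This factorization is well known [13], as is the fact that reducing data to such a statistic can have a computational cost [14]. A model with $P$ weights thus takes $P$ linear measurements of the $M$ labels.

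**Definition.** A *pipeline of size $P$* is a randomized procedure with the following access to the data.

1. It receives $u=X^\top y$ and $\sum_\mu y_\mu$.
2. It makes $k=o(N/\log N)$ adaptive *passes*. Each pass requests $Xw$ or $X^\top f$, for a unit vector $w$ or $f$ of its choice.
3. Every entry of $u$ and of each answer carries independent Gaussian noise of standard deviation $N^{-D}$, where $D>0$ is an arbitrary constant.

Between passes it may perform any computation. It outputs a nonzero $\hat w\in\mathbb R^P$.

The definition includes full-batch gradient and proximal methods for (1) with any penalty $\mathcal R(w)$, convex or not. It allows a trained bias, pruning, early stopping, label smoothing, ensembles of earlier generations, any real $\chi$, and adaptive hyperparameters. Direct training and self-distillation of the student are the case $P=N$.

Some restriction on both precision and passes is needed, because computation is unlimited. With exact arithmetic, the single equation $y\cdot Xu=|u|^2$ identifies $y$ by exhaustive search. With $N$ passes one can read all the student's features, and then search for $y$ using $u$.

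## III. The data model

Let $e$ be uniform on the unit sphere of $\mathbb R^N\times\{0\}\subset\mathbb R^P$. Independently draw i.i.d. pairs $(\xi_\mu,y_\mu)\in\mathbb R\times\{\pm1\}$, and set
$$
x_\mu=\xi_\mu e+(I-ee^\top)z_\mu,\qquad z_\mu\sim\mathcal N(0,I_P).
$$
We call the law of $(\xi,y)$ the *label model*. We assume throughout that $\xi$ is sub-Gaussian, that both labels have positive probability, and that $\mathbb E[\xi y]>0$. We take $N\to\infty$ with
$$
M/N\to\alpha\in(0,\infty),\qquad P/M\to\psi\in[1/\alpha,\infty).
$$
"With high probability" (w.h.p.) means with probability tending to one in this limit.

### A. Two examples

In the *Gaussian mixture*, $\xi=y/\sqrt\Delta+\mathcal N(0,1)$, with arbitrary class proportions.

In the *noisy perceptron*, $\xi\sim\mathcal N(0,1)$, and $y$ is $\operatorname{sign}\xi$ flipped independently with probability $p\in(0,1/2)$. The inputs are then standard Gaussian, and the test error of $w$ is
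$$
\epsilon_g(w)=p+(1-2p)\,\angle(w,e)/\pi. \tag{2}
$$

### B. Teacher-student mismatch

As in [2], the student uses a subset of the teacher's features. Unlike there, we place all the signal in that subset. The other $P-N$ features are independent of the rest of the problem. Any benefit they bring is therefore an effect of model size alone.

## IV. Fixed-point equations for the best pipeline

Two quantities per sample are hidden from a pipeline: the coordinate $\xi$ and the label $y$. What it has learned about them is described by a $2\times2$ signal-to-noise matrix $\Gamma\succeq0$, through the channel
$$
R=\Gamma\binom{\xi}{y}+G,\qquad G\sim\mathcal N(0,\Gamma)\ \text{independent of }(\xi,y). \tag{3}
$$
A hat on a variable of this channel denotes conditional expectation given $R$. Put
$$
\zeta=\xi-G_1=(1+\Gamma_{11})\xi+\Gamma_{12}y-R_1,\qquad
\delta=\mathbb E(y-\hat y)^2,\qquad \kappa=\mathbb E[\zeta(y-\hat y)]/\delta .
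$$
The posterior is equivalent to the prior, so $\delta>0$. Define
$$
\Phi(\Gamma)=\begin{pmatrix}\alpha\,(\mathbb E\hat\zeta^2+\kappa^2\delta)&\kappa\\ \kappa&\psi/\delta\end{pmatrix}. \tag{4}
$$
The teacher size appears only in the last entry. That entry has the form of the recursion for decoding a binary vector from linear measurements [15].

When the labels can be read freely, the corresponding map is the usual state evolution of Bayes AMP [16, 17]:
$$
\Phi_0(\gamma)=\alpha\,\mathbb E\Big[\mathbb E[\xi-G\mid\gamma\xi+G,\,y]^2\Big],\qquad G\sim\mathcal N(0,\gamma).
$$
Both maps are monotone (Lemma 1), so the following limits of their iterates exist in $(0,\infty]$:
$$
\gamma_{\rm KD}(\alpha,\psi)=\lim_{t\to\infty}\Phi^t(0)_{11},\qquad \gamma_{\rm AMP}(\alpha)=\lim_{t\to\infty}\Phi_0^t(0).
$$

## V. Main results

### A. The teacher-size law

Let
$$
\mathcal E(\alpha,\psi)=\min\Big\{\frac1{\sqrt\alpha},\ \frac1{\alpha\min(\psi,1)}\Big\},
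$$
which is the limit of $\min\{\sqrt{N/M},\,N/\min(P,M)\}$.

**Theorem 1.** *Consider the noisy perceptron. There are constants $c,C,\alpha_0>0$, depending only on $p$, such that the following hold for all $\alpha\ge\alpha_0$ and $\psi\ge1/\alpha$.*

*(a) Every pipeline of size $P$ has $\epsilon_g(\hat w)-p\ge c\,\mathcal E(\alpha,\psi)$ w.h.p.*

*(b) There is a chain of at most $C\min(\psi,1)^{-1/2}\log\alpha$ generations that ends in a student with $\epsilon_g-p\le C\,\mathcal E(\alpha,\psi)$ w.h.p. The generations alternate between students and models with at most $P$ features. Each minimizes (1) with $\mathcal R=0$, $\chi\in[0,1]$ and the previous generation as its only teacher. The first uses $\tilde h=0$. The chain can be run as a pipeline whose number of passes does not depend on $N$.*

The hyperparameters in (b) depend only on $(p,\alpha,\psi)$, except that the temperature applied to a student is proportional to the norm of its weights. There are three regimes.

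| Teacher size | Order of the best excess error |
|---|---|
| $N\le P\lesssim\sqrt{NM}$ | $\sqrt{N/M}$ |
| $\sqrt{NM}\lesssim P\lesssim M$ | $N/P$ |
| $P\gtrsim M$ | $N/M$ |

To reach a small excess error $\varepsilon$, a pipeline confined to the student needs of order $N/\varepsilon^2$ samples. With a teacher of size of order $N/\varepsilon$, order $N/\varepsilon$ samples suffice. A much smaller teacher saves at most a constant factor.

The mechanism is partial memorization. The large model stores a noisy copy of each label in that sample's logit, with signal-to-noise ratio of order $\min(P/M,1)$. A student distilled at low temperature responds to these copies only near its decision boundary, where labels are most informative. Distillation thus performs the localization that margin-based algorithms impose by hand [18].

Temperature is essential to this chain. At $T=1$ and $\mathcal R=0$, a teacher fitted to the labels has outputs $t$ with $X^\top t=X^\top y$, so its student coincides with direct training, in agreement with [8].

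### B. The exact limit of KD

**Theorem 2.** *Fix a label model as in Section III, and let $\gamma_{\rm KD}^+=\lim_{\varepsilon\downarrow0}\gamma_{\rm KD}(\alpha+\varepsilon,\psi+\varepsilon)$.*

*(a) For every $\gamma>\gamma^+_{\rm KD}$, every pipeline of size $P$ has $\cot^2\angle(\hat w,e)\le\gamma$ w.h.p.*

*(b) For every $\gamma<\gamma_{\rm KD}(\alpha,\psi)$, some pipeline of size $P$ outputs a student with $\hat w\cdot e>0$ and $\cot^2\angle(\hat w,e)\ge\gamma$ w.h.p. Its number of passes does not depend on $N$.*

The function $\gamma_{\rm KD}$ is nondecreasing in both arguments. The two bounds meet at each of its continuity points, hence almost everywhere. The pipeline in (b) is a message passing scheme tailored to the label model. We do not claim that the plain chain of Theorem 1 attains the exact constant.

Both lower bounds follow from one statement.

**Proposition 3.** *If $\Gamma^*\succeq0$ and $\Phi(\Gamma^*)\prec\Gamma^*$, every pipeline of size $P$ has $\cot^2\angle(\hat w,e)\le\Gamma^*_{11}$ w.h.p. If $\Phi_0(\gamma^*)<\gamma^*$, the same holds with the bound $\gamma^*$.*

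Its closest predecessors are the optimality of AMP among first order methods with a bounded number of steps [17, 19], and query lower bounds for principal component analysis [20]. A low-degree counterpart is given in [21]. The additional difficulty here is that the labels are hidden, and are measured by the same matrix that generated them.

### C. When does a larger teacher help?

Call the label model *logistic* if $\mathbb E[y\mid\xi]=\tanh(\theta\xi+b)$ for some real $\theta,b$. Call it *smooth* if the joint densities $\rho_{\pm}(\xi)$ of $(\xi,y=\pm1)$ are positive and $C^1$, with finite Fisher information.

**Theorem 4.** *For every label model as in Section III:*

*(a) $\gamma_{\rm KD}\le\gamma_{\rm AMP}$, with equality when $\psi>1$.*

*(b) If the model is logistic, then $\gamma_{\rm KD}=\gamma_{\rm AMP}$ for all $\alpha$ and all $\psi\ge1/\alpha$.*

*(c) If the model is smooth and not logistic, there are $c,\psi_0,\alpha_0>0$ such that $\gamma_{\rm KD}\le(1-c)\gamma_{\rm AMP}<\infty$ whenever $\alpha\ge\alpha_0$ and $1/\alpha\le\psi\le\psi_0$.*

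The Gaussian mixture is logistic. There $\Phi_0\equiv\alpha/\Delta$, which is the value attained by the Hebbian estimator used in [2]. In that model a teacher cannot help through size alone. Part (c) shows that this is exceptional among smooth models.

## VI. Conclusions

Full-batch cross-entropy training of a linear model takes one measurement of the labels per weight. A small model may be able to represent the optimal classifier and still take too few measurements to find it accurately within $o(N/\log N)$ passes. Regularization does not supply the missing measurements. A larger teacher does, and a change of temperature passes them to the student. In the noisy perceptron, a teacher with $\sqrt{NM}\lesssim P\lesssim M$ weights is worth about as much as $P$ freely readable labels.

Our chain retrains the teacher at every round, and we have not determined what a single round can achieve. It is also open whether plain distillation attains the constant of Theorem 2, and how the law changes with mini-batches or learned features.

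## References

[1] G. Hinton, O. Vinyals, J. Dean, arXiv:1503.02531.

[2] L. Saglietti, L. Zdeborová, *Solvable model for inheriting the regularization through knowledge distillation*, arXiv:2012.00194.

[3] R. Das, S. Sanghavi, arXiv:2301.13304.

[4] D. Pareek, S. Du, S. Oh, arXiv:2407.04600.

[5] H. Dang, P. Patil, A. Rinaldo, arXiv:2602.17565.

[6] R. Lecoiu, D. Mukherjee, P. Sur, arXiv:2605.17778.

[7] D. Wu, L. Chen, T. Misiakiewicz, M. Mondelli, arXiv:2603.05691.

[8] A. Xie, L. Schmidt, J. Duchi, arXiv:2611.17230.

[9] K. Takanami, T. Takahashi, A. Sakata, arXiv:2501.16226.

[10] A. Javanmard, R. Das, A. Epasto, V. Mirrokni, arXiv:2505.15195.

[11] D. Busbridge et al., *Distillation scaling laws*, ICML 2025.

[12] P. Massart, É. Nédélec, *Risk bounds for statistical learning*, Ann. Statist. 34 (2006).

[13] G. Patrini, F. Nielsen, R. Nock, M. Carioni, *Loss factorization, weakly supervised learning and label noise robustness*, ICML 2016.

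[14] A. Montanari, *Computational implications of reducing data to sufficient statistics*, Electron. J. Stat. 9 (2015).

[15] Y. Kabashima, *A CDMA multiuser detection algorithm on the basis of belief propagation*, J. Phys. A 36 (2003).

[16] J. Barbier, F. Krzakala, N. Macris, L. Miolane, L. Zdeborová, arXiv:1708.03395.

[17] M. Celentano, A. Montanari, Y. Wu, arXiv:2002.12903.

[18] M.-F. Balcan, A. Broder, T. Zhang, *Margin based active learning*, COLT 2007.

[19] A. Montanari, Y. Wu, arXiv:2201.05101.

[20] M. Simchowitz, A. El Alaoui, B. Recht, *Tight query complexity lower bounds for PCA via finite sample deformed Wigner law*, STOC 2018.

[21] D. Fu, C. Jones, Y. Sohn, A. Wein, arXiv:2611.35830.

[22] E. Bolthausen, *An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model*, Commun. Math. Phys. 325 (2014).

[23] M. Bayati, A. Montanari, *The dynamics of message passing on dense graphs, with applications to compressed sensing*, IEEE Trans. Inf. Theory 57 (2011).

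[24] A. Javanmard, A. Montanari, *State evolution for general approximate message passing algorithms, with applications to spatial coupling*, Inf. Inference 2 (2013).

## Appendix A: Properties of the recursion

### 1. Monotonicity

**Lemma 1.** *$\Phi$ and $\Phi_0$ are continuous and nondecreasing, the former in the semidefinite order. Moreover $\Phi(\Gamma)\succeq0$ and*
$$\alpha(\mathbb E\xi y)^2\le\Phi(\Gamma)_{11}\le\Phi_0(\Gamma_{11}).$$

*Proof.* Let $\mathcal H_\Gamma$ be the space of square-integrable variables $\varphi=f(R)+cy$. Since $c=\mathbb E[\varphi(y-\hat y)]/\delta$, completing the square gives
$$
(s,r)\Phi(\Gamma)(s,r)^\top=\Big(\psi-\frac1\alpha\Big)\frac{r^2}{\delta}+\sup_{\varphi\in\mathcal H_\Gamma}\big\{2s\alpha\,\mathbb E\zeta\varphi+2rc-\alpha\,\mathbb E\varphi^2\big\}. \tag{A1}
$$
Thus $\Phi\succeq0$, and $\Phi_{11}/\alpha$ is the squared norm of the projection of $\zeta$ on $\mathcal H_\Gamma$. Projecting on $y$ gives the lower bound.

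The pair $(R,y)$ is equivalent to $(\Gamma_{11}\xi+G_1,y)$ together with a Gaussian independent of $(\xi,y,G_1)$. Hence
$$
\Phi_0(\Gamma_{11})=\alpha\,\mathbb E\big[\mathbb E[\zeta\mid R,y]^2\big], \tag{A2}
$$
which gives the upper bound.

Let $\Gamma\preceq\Gamma'$. Couple the channels by $R=\Gamma\Gamma'^+R'+n$, where $^+$ is the pseudoinverse and $n\sim\mathcal N(0,\Gamma-\Gamma\Gamma'^+\Gamma)$ is independent. Then $\delta'\le\delta$. Also $G'-G$ is independent of $(\xi,y,G)$, so $\mathbb E\zeta\varphi=\mathbb E\zeta'\varphi$ for $\varphi\in\mathcal H_\Gamma$. Averaging $\varphi$ over $n$ gives an element of $\mathcal H_{\Gamma'}$ with the same $c$, the same correlation with $\zeta'$, and no larger norm. By (A1), $\Phi(\Gamma)\preceq\Phi(\Gamma')$.

For continuity, realize $G=\Gamma^{1/2}g$ with $g$ fixed. By Bayes' formula, $\hat\xi$ and $\hat y$ are almost surely continuous in $\Gamma$. Their squares are uniformly integrable, so they are continuous in $L^2$, and so is $\hat\zeta$. The same arguments apply to $\Phi_0$. ∎

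**Lemma 2.** *If the iterates $\Phi^t(0)$ are unbounded, then $\gamma_{\rm KD}=\gamma_{\rm AMP}$.*

*Proof.* Lemma 1 gives $\gamma_{\rm KD}\le\gamma_{\rm AMP}$, so assume $\gamma_{\rm KD}<\infty$. Along the iterates, $\Gamma_{22}\to\infty$ and $\Gamma_{12}^2\le\gamma_{\rm KD}\Gamma_{22}$. Hence $\tilde y=\operatorname{sign}R_2$ equals $y$ with probability tending to one.

In (A1), take $(s,r)=(1,0)$ and $\varphi=f(R_1-\Gamma_{12}\tilde y,\tilde y)$, with $f$ bounded and continuous. Passing to the limit and optimizing over $f$ gives $\gamma_{\rm KD}\ge\Phi_0(\gamma_{\rm KD})$. Monotonicity then gives $\gamma_{\rm AMP}\le\gamma_{\rm KD}$. ∎

### 2. Proof of Theorem 4

**Parts (a) and (b).** By Lemma 2, we may assume that the iterates converge to a finite fixed point $\Gamma$. We have
$$\zeta-\hat\zeta=(1+\Gamma_{11})(\xi-\hat\xi)+\Gamma_{12}(y-\hat y).$$
The fixed-point equation $\kappa=\Gamma_{12}$ therefore says that
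$$
\mathbb E\operatorname{Cov}(\xi,y\mid R)=0. \tag{A3}
$$
By (3), $\Gamma_{12}(\xi-\hat\xi)+\Gamma_{22}(y-\hat y)=\hat G_2-G_2$. Taking second moments and using (A3) gives $\Gamma_{22}^2\delta\le\Gamma_{22}$. So $\psi=\Gamma_{22}\delta\le1$, which proves (a).

In a logistic model,
$$\mathbb E[y\mid\xi,R]=\tanh\big(b+R_2+(\theta-\Gamma_{12})\xi\big).$$
Unless $\xi$ is constant, $\operatorname{Cov}(\xi,y\mid R)$ has the strict sign of $\theta-\Gamma_{12}$ whenever this is nonzero. So (A3) forces $\xi$ and $y$ to be independent given $R$. Then $\mathbb E[\zeta\mid R,y]=\hat\zeta+\Gamma_{12}(y-\hat y)$ lies in $\mathcal H_\Gamma$. By (A2), $\Phi_0(\Gamma_{11})=\Gamma_{11}$, so $\gamma_{\rm AMP}\le\Gamma_{11}$. This proves (b).

**Part (c).** Let $S=\xi+\partial_\xi\log\rho_y(\xi)$. Write $S=S_0(\xi)+yS_1(\xi)$, where $S_1=\frac12(\log(\rho_+/\rho_-))'$ is not constant.

Integration by parts, first in $G$ and then in $\xi$, gives $\mathbb E\zeta f(R,y)=\mathbb ESf(R,y)$ for smooth compactly supported $f$. By density this holds for all square-integrable $f$. So $S$ may replace $\zeta$ in (A1) and (A2). In particular
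$$\Phi_0\big(\alpha(\mathbb E\xi y)^2\big)\le\gamma_{\rm AMP}\le\alpha\,\mathbb ES^2.$$
As $\alpha\to\infty$, the channel on the left becomes noiseless, so $\gamma_{\rm AMP}/\alpha\to\mathbb ES^2$.

Now take $\Gamma=\operatorname{diag}(\gamma,1)$ and put $V=\operatorname{Var}(y\mid\xi,R_2)>0$, which does not depend on $\gamma$. Every $\varphi\in\mathcal H_\Gamma$ satisfies
$$
\mathbb E(S-\varphi)^2\ge\min_c\mathbb E[(S_1(\xi)-c)^2V]=:K>0 .
$$
Hence $\Phi_{11}\le\alpha(\mathbb ES^2-K)$ and $\Phi_{22}\le\psi/\mathbb EV$.

Fix $\varepsilon>0$ with $(1+\varepsilon)(\mathbb ES^2-K)<\mathbb ES^2$, and set $\gamma=(1+\varepsilon)\alpha(\mathbb ES^2-K)$. Since $\Phi\succeq0$,
$$
\Phi(\Gamma)\preceq\operatorname{diag}\big((1+\varepsilon)\Phi_{11},(1+1/\varepsilon)\Phi_{22}\big)\preceq\Gamma
$$
whenever $\psi\le\varepsilon\,\mathbb EV/(1+\varepsilon)$. By monotonicity $\gamma_{\rm KD}\le\gamma$, which proves (c). ∎

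## Appendix B: The lower bound for pipelines

We prove Proposition 3. The answers will be expressed through Gaussian observations of $e$ and of $(\xi,y)$, together with $O(k)$ hidden scalars. A union bound then lets us treat these scalars as deterministic.

We may fix the pipeline's random seed and make $\hat w/|\hat w|$ its last request. We may also assume that requests $Xw$ occur at odd times $j$, and requests $X^\top f$ at even times $i\ge2$. Time $i=0$ is the delivery of $u$.

### 1. Gaussian representation

Orthonormalize the requests into sequences $q_j\in\mathbb R^P$ and $f_i\in\mathbb R^M$, choosing a new direction arbitrarily when a request is redundant. Let $W$ and $F$ be their current spans. Write $\Pi$ for orthogonal projections, and define
$$
e^*(W)=\frac{\Pi_W^\perp e}{|\Pi_W^\perp e|^2},\qquad y^*(F)=\frac{\Pi_F^\perp y}{|\Pi_F^\perp y|^2}.
$$
*Stop* the process before answering a request that would make $|e^*|^2>1+\Gamma^*_{11}$ or $P|y^*|^2>\Gamma^*_{22}$. A zero denominator counts as an infinite norm. Every nonzero $w\in W$ has $\cot^2\angle(w,e)\le|e^*|^2-1$. It therefore suffices to show that w.h.p. the process never stops.

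Let $(e,\tilde q_1,\tilde q_3,\dots)$ be the Gram–Schmidt sequence of $(e,q_1,q_3,\dots)$. Let $(\tilde f_0,\tilde f_2,\dots)$ be that of $(y,f_2,\dots)$.

The vector $e^*(W)$ is the unique element of $W+\mathbb Re$ that is orthogonal to $W$ and has inner product one with $e$. Hence, for $W'\supset W$, the projection of $e^*(W')$ on $W+\mathbb Re$ is $e^*(W)$. The same holds for $y^*$. So there are scalars $a_j,\beta_i$, each fixed once its request is made, such that at time $t$
$$
e^*_t=e-\sum_{j\le t}a_j\tilde q_j,\qquad y^*_t=\sum_{i\le t}\beta_i\tilde f_i .
$$
Until stopping,
$$
\sum_ja_j^2+M\sum_i\beta_i^2\le C. \tag{B1}
$$
In the rest of this subsection, $W$ and $F$ denote the spans just before the request. From $q_j\perp e_j^*$ and $f_i\perp y_i^*$ we get
$$
q_j=c_j(\tilde q_j+a_j\Pi_W^\perp e),\qquad f_i=c_i(\tilde f_i-\beta_i\Pi_F^\perp y),\qquad c_j,c_i\in(0,1].
$$

We now use Gaussian conditioning, as in [22, 23]. Write $e=v/|v|$ with $v\sim\mathcal N(0,I_N)$, and include $(v,\xi,y)$ in the past. Given the past, the block of $X$ between $(W+\mathbb Re)^\perp$ and $(F+\mathbb Ry)^\perp$ is standard Gaussian. This follows by induction, since each step reveals one row or column of that block in a direction determined by the past.

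Complete each revealed row or column with auxiliary Gaussians. This gives standard Gaussian vectors $g_j\in\mathbb R^M$ and $g_i'\in\mathbb R^P$, each independent of the past, with
$$
X\tilde q_j-g_j\in F+\mathbb Ry,\qquad X^\top\tilde f_i-g_i'\in W+\mathbb Re. \tag{B2}
$$
Let $b_j=y_j^*\cdot(X\tilde q_j-g_j)$ and $d_i=e_i^*\cdot(X^\top\tilde f_i-g'_i)$ be the coefficients of $y$ and $e$ in (B2). Set
$$
O_j=a_j\xi+b_jy+g_j,\qquad O_i'=d_ie+g_i'.
$$
Then $u=\sqrt M\,O_0'$. All other exact answers are products with the explored part $X_0=X-\Pi_F^\perp X\Pi_W^\perp$. Since $Xe=\xi$, its updates are
$$
\begin{aligned}
X_0&\leftarrow X_0+c_j\,\Pi_F^\perp\big(O_j-a_jX_0\Pi_We\big)q_j^\top,\\
X_0&\leftarrow X_0+c_i\,f_i\big(O_i'-\beta_i(u-X_0^\top\Pi_Fy)\big)^\top\Pi_W^\perp .
\end{aligned}\tag{B3}
$$

### 2. Martingale estimates

Put $U_t=\sum_{i\le t}\beta_ig_i'$ and $\zeta_t=\xi-\sum_{j\le t}a_jg_j$. We claim that w.h.p., uniformly until stopping,
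$$
\begin{gathered}
U_t\cdot e=o(1),\qquad |U_t|^2=P\sum_{i\le t}\beta_i^2+o(1),\\
\sum_{j\le t}(b_j-U_t\cdot\tilde q_j)^2=o(1),\qquad\sum_{i\le t}(d_i-\zeta_t\cdot\tilde f_i)^2=o(N).
\end{gathered}\tag{B4}
$$
By (B1), the errors in the first line are martingales of variance $O(1/M)$.

By (B2), $\tilde f_i\cdot X\tilde q_j$ equals $g_i'\cdot\tilde q_j$ if $i<j$, and $\tilde f_i\cdot g_j$ if $j<i$. Therefore
$$
b_j=U_j\cdot\tilde q_j-y_j^*\cdot g_j,\qquad d_i=\zeta_i\cdot\tilde f_i-e_i^*\cdot g_i'.
$$
The vectors $(b_j-U_t\cdot\tilde q_j)_{j\le t}$ and $(d_i-\zeta_t\cdot\tilde f_i)_{i\le t}$, padded with zeros, are thus martingales in $t$. By (B1), their second moments are $O(k/M)$ and $O(k)$. Doob's inequality gives (B4).

### 3. Freezing the hidden scalars

Apart from the requests and the vectors $O_j,O_i'$, the pipeline and the recursion (B3) involve only the list
$$
\vartheta=\Big(\textstyle\sum_\mu y_\mu;\ \ (q_j\cdot e,\,c_j,\,a_j,\,b_j)_j;\ \ (f_i\cdot y,\,c_i,\,\beta_i,\,d_i/|v|)_i\Big).
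$$
Until stopping, its entries are w.h.p. at most $N^2$ in absolute value. Round them to multiples of $N^{-D'}$. There are $N^{O(k)}=e^{o(N)}$ possible rounded lists $\bar\vartheta$.

For each fixed $\bar\vartheta$, define a *simulator*. It receives the observations
$$\bar O_j=\bar a_j\xi+\bar b_jy+g_j,\qquad \bar O_i'=\overline{(d_i/|v|)}\;v+g_i'.$$
It runs (B3) with the rounded scalars and with $\bar u=\sqrt M\bar O_0'$. It adds noise $N^{-D}\bar n_t$ to each answer and feeds the result to the pipeline.

We first compare the two recursions on the real requests, with $\bar\vartheta$ the rounding of the real list. Let $E_t$ be the Frobenius distance between the two versions of $X_0$. Each update lies in the previously unexplored block, so it is orthogonal to the previous error. Hence, w.h.p. and while $E_{t-1}\le1$,
$$
E_t^2\le E_{t-1}^2+\big(L_tE_{t-1}+N^{C-D'}\big)^2,\qquad L_j=|a_j|,\quad L_i=\sqrt M|\beta_i|,
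$$
with $C$ independent of $D'$. By (B1), $\prod_t(1+2L_t^2)$ is bounded. For $D'$ large, all noiseless answers therefore agree to within $N^{-D-1}$.

Let $N^{-D}n_t$ be the real noise. Define $\bar n_t$ by adding to $n_t$ the difference between the real and simulated noiseless answers, multiplied by $N^D$. Omit this shift if its norm exceeds $1/N$, and use fresh variables after stopping. W.h.p. the simulator then makes exactly the real requests, up to and including the one at which the process stops.

Each shift is determined before $n_t$ is drawn. By the chain rule for relative entropy and Pinsker's inequality, the law of $(v,\xi,y,g,g',\bar n)$ is within $O(\sqrt k/N)$ in total variation of the law in which $\bar n$ is independent standard noise.

It follows that a property which, under this last law, fails with probability $e^{-\Omega(N)}$ for each fixed $\bar\vartheta$ and $t$ holds w.h.p. at all times along the real process. We use two such properties. In each, $\eta>0$ is fixed, and afterwards we let it tend to zero slowly.

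**Weights.** Suppose $s=\sum_{i\le t}\overline{(d_i/|v|)}^{\,2}$ is bounded. Given the simulator's inputs up to time $t$, the vector $v$ is Gaussian with covariance $I_N/(1+s)$. Let $W'$ be a subspace of dimension at most $k+1$ determined by these inputs. Project $v$ on the part of $\mathbb R^N$ orthogonal to $W'$ and to the conditional mean of $v$. A chi-squared bound gives $|\Pi_{W'}^\perp v|^2\ge(1-\eta)N/(1+s)$, except with probability $e^{-\Omega(N)}$. Along the real process this reads
$$
|e^*(W')|^2-1\le N^{-1}\textstyle\sum_{i\le t}d_i^2+o(1). \tag{B5}
$$

**Samples.** Suppose $\bar\Gamma=\sum_{j\le t}(\bar a_j,\bar b_j)^\top(\bar a_j,\bar b_j)$ is bounded. Given the simulator's inputs, the pairs $(\xi_\mu,y_\mu)$ are independent. The statistics $R_\mu=\sum_j(\bar a_j,\bar b_j)^\top\bar O_{j\mu}$ are sufficient, and follow (3) with matrix $\bar\Gamma$. The variable $\zeta$ of Section IV becomes the vector $\zeta=\xi-\sum_j\bar a_jg_j$, which along the real process is within $o(1)$ of $\zeta_t$.

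Let $F'$ be determined by the inputs, have dimension at most $k+2$, and contain the vectors $\hat\zeta$ and $\hat y$. Except with probability $e^{-\Omega(N)}$,
$$
|\Pi_{F'}(\xi-\hat\xi)|^2+|\Pi_{F'}(y-\hat y)|^2\le\eta M .
$$
For bounded variables this is Hoeffding's inequality with a net of the unit sphere of $F'$. For $\xi$, truncate at a large constant. The remainder and its conditional mean have small empirical second moments, by Bernstein's inequality.

Bernstein's inequality also puts the empirical Gram matrix of the sub-Gaussian variables $(\zeta,y,\hat\zeta,\hat y)$ within $\eta$ of its mean. Since $\zeta-\hat\zeta$ is a bounded combination of $\xi-\hat\xi$ and $y-\hat y$, we get $\Pi_{F'}\zeta=\hat\zeta+o(\sqrt M)$ and $\Pi_{F'}y=\hat y+o(\sqrt M)$. Therefore
$$
\begin{pmatrix}N^{-1}|\Pi_{F'+\mathbb Ry}\,\zeta_t|^2&\zeta_t\cdot y^*(F')\\ \zeta_t\cdot y^*(F')&P\,|y^*(F')|^2\end{pmatrix}=\Phi(\bar\Gamma)+o(1). \tag{B6}
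$$

### 4. Closing the recursion

Define
$$
\Gamma_t=\sum_{j\le t}\begin{pmatrix}a_j^2&a_jb_j\\a_jb_j&b_j^2\end{pmatrix},\qquad
\Lambda_t=\sum_{i\le t}\begin{pmatrix}d_i^2/N&d_i\beta_i\\d_i\beta_i&P\beta_i^2\end{pmatrix}.
$$
Fix $\varepsilon>0$ with $\Phi(\Gamma^*)\preceq\Gamma^*-2\varepsilon I$. On the events above, we show by induction that the process has not stopped, that $\Gamma_t\preceq\Gamma^*$, and that $\Lambda_t\preceq\Gamma^*-\varepsilon I$. Below, $(s,r)$ is a unit vector and all errors are uniform in $t$.

*Odd $t$.* Here $\Lambda_t=\Lambda_{t-1}$. Let $W'$ be spanned by the $q_j$ with $j\le t$ and by the vector
$$\textstyle\sum_i\bar\beta_i\bar O_i'=U_t+(\Lambda_t)_{12}\,e+o(1).$$
Put $e'=e^*(W')$. By (B5), $|e'|^2-1\le(\Lambda_t)_{11}+o(1)$, so the process does not stop.

Since $e'\perp W'$ and $e'\cdot e=1$, we have $e'\cdot U_t=-(\Lambda_t)_{12}+o(1)$. Also $a_j=(e-e')\cdot\tilde q_j$. By (B4) and Bessel's inequality,
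$$
\sum_{j\le t}(sa_j+rb_j)^2\le|s(e-e')+rU_t|^2+o(1)\le(s,r)\Lambda_t(s,r)^\top+o(1).
$$
Hence $\Gamma_t\preceq\Gamma^*$.

*Even $t$, including $t=0$.* Here $\Gamma_t\preceq\Gamma^*$ already holds. Let $F'$ be spanned by the $f_i$ with $2\le i\le t$ and by $\hat\zeta,\hat y$. Put $y'=y^*(F')$. By (B6) and Lemma 1, $P|y'|^2\le\Phi(\Gamma^*)_{22}+o(1)$, so the process does not stop.

We have $\beta_i=y'\cdot\tilde f_i$. By (B4), Bessel's inequality and (B6),
$$
\begin{aligned}
(s,r)\Lambda_t(s,r)^\top&=\frac1N\sum_{i\le t}(sd_i+rN\beta_i)^2+r^2(P-N)\sum_{i\le t}\beta_i^2\\
&\le\frac1N\big|s\,\Pi_{F'+\mathbb Ry}\,\zeta_t+rNy'\big|^2+r^2(P-N)|y'|^2+o(1)\\
&=(s,r)\Phi(\Gamma_t)(s,r)^\top+o(1).
\end{aligned}
$$
By monotonicity, $\Lambda_t\preceq\Gamma^*-\varepsilon I$. This completes the induction and proves the first claim of Proposition 3.

For the second claim, give $y$ to both the pipeline and the simulator, so that $u$ becomes an ordinary request. Omit time $0$, take $\tilde f_i=f_i$, and replace $F+\mathbb Ry$ by $F$. Then $\beta_i=b_j=0$, and all conditional means are also conditioned on $y$. With $\gamma_t=\sum_{j\le t}a_j^2$, the two induction steps become
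$$
\gamma_t\le N^{-1}\textstyle\sum_i d_i^2+o(1),\qquad N^{-1}\sum_id_i^2\le N^{-1}|\Pi_{F'}\zeta_t|^2+o(1)=\Phi_0(\gamma_t)+o(1).
$$
These keep $\gamma_t$ below $\gamma^*$. ∎

### 5. Proof of Theorem 2(a)

Choose $\varepsilon>0$ with $\gamma^*:=\gamma_{\rm KD}(\alpha+\varepsilon,\psi+\varepsilon)<\gamma$.

Suppose the iterates at these larger parameters are bounded. Their limit $\Gamma^*$ is then a fixed point. Returning to $(\alpha,\psi)$ strictly lowers both diagonal entries of (4) and leaves $\kappa$ unchanged, so $\Phi(\Gamma^*)\prec\Gamma^*$.

Otherwise Lemma 2 gives $\gamma^*=\gamma_{\rm AMP}(\alpha+\varepsilon)$, and so $\Phi_0(\gamma^*)=\frac{\alpha}{\alpha+\varepsilon}\gamma^*<\gamma^*$. In both cases Proposition 3 applies. ∎

## Appendix C: A pipeline that reaches the limit

We prove Theorem 2(b), using the state evolution theorem for matrix-valued AMP [23, 24]. It applies to an i.i.d. Gaussian matrix, independent side information, and Lipschitz row-wise updates. It states that, at each fixed step, the rows of the Onsager-corrected products are asymptotically centered Gaussian and independent of the side information. Their covariance is the limiting Gram matrix of the vectors being multiplied. Convergence holds for empirical averages of pseudo-Lipschitz functions.

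Take smooth compactly supported maps $f^t:\mathbb R^2\to\mathbb R^2$ and vectors $c^t\in\mathbb R^2$. Starting from $W^0=0$ and $R^0=0$, iterate on matrices with two columns:
$$
\begin{aligned}
\varphi^t&=f^t(R^t)+y\,(c^t)^\top,& V^{t+1}&=X^\top\varphi^t-M\,W^tJ_t^\top,\\
W^{t+1}&=\big(\Pi_SV_1^{t+1}/N,\ V_2^{t+1}/M\big),& R^{t+1}&=XW^{t+1}-\big(f_1^t(R^t),\ \psi f_2^t(R^t)\big).
\end{aligned}
$$
Here $\Pi_S$ keeps the student's coordinates, and $J_t$ is the limiting mean Jacobian of $f^t(R^t)$. The labels enter only through $X^\top y$, so this is a pipeline. Its noise is negligible over a fixed number of Lipschitz steps.

Rotate the first $N$ coordinates so that $e$ is the first basis vector. The remaining columns of $X$ are i.i.d. Gaussian and independent of $(\xi,y)$. Inductively, the first row of $W^t$ converges to a constant and may be replaced by it, so state evolution applies to these columns.

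The Onsager term of $XW^{t+1}$ is $(\varphi_1^t,\psi\varphi_2^t)$, and we have subtracted all of it except its multiple of $y$. The rows of $R^{t+1}$ therefore have limiting law $L^{t+1}(\xi,y)^\top+\mathcal N(0,\Sigma^{t+1})$, where
$$
L^{t+1}=\begin{pmatrix}\alpha m_1&c_1^t\\ m_2&\psi c_2^t\end{pmatrix},\qquad
\Sigma^{t+1}=\begin{pmatrix}\alpha\,\mathbb E\varphi_1^2&\mathbb E\varphi_1\varphi_2\\ \mathbb E\varphi_1\varphi_2&\psi\,\mathbb E\varphi_2^2\end{pmatrix},\qquad
m=\mathbb E[\xi\varphi]-J_tL^t_{\cdot1}.
$$

If $L^t=\Sigma^t=\Gamma$, Gaussian integration by parts gives $m=\mathbb E[\zeta\varphi]$. The choice
$$
\varphi_1=\hat\zeta+\kappa(y-\hat y),\qquad\varphi_2=(y-\hat y)/\delta
$$
would then give $L^{t+1}=\Sigma^{t+1}=\Phi(\Gamma)$.

Smooth compactly supported maps approximate this choice in $L^2$. For a fixed such map, $(L^{t+1},\Sigma^{t+1})$ is continuous in $(L^t,\Sigma^t)$. Choosing the approximations from the last step to the first, we can bring $L^t$ and $\Sigma^t$ arbitrarily close to $\Phi^t(0)$, for any fixed $t$.

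The student $W_1^t$ has limiting overlap $L^t_{11}$ with $e$, and its orthogonal part has limiting squared norm $\Sigma^t_{11}$. Its squared cotangent is therefore arbitrarily close to $\Phi^t(0)_{11}$. ∎

## Appendix D: The noisy perceptron

In this appendix $c,C$ depend only on $p$, and $\phi$ is the standard Gaussian density. By (2), it suffices to estimate angles.

### 1. Proof of Theorem 1(a)

Take $\Gamma=\operatorname{diag}(\gamma,r)$ with $\gamma\ge1$ and $0<r\le1$. The channel (3) is equivalent to
$$Y_1=\sqrt\gamma\,\xi+g_1,\qquad Y_2=\sqrt r\,y+g_2.$$
We have $\delta\ge\delta_0:=\mathbb E\operatorname{Var}(y\mid\xi,y+g_2)>0$, so $\Phi_{22}\le\psi/\delta_0$.

Let $\varphi=f(Y_1,Y_2)+by$ have unit norm. Since $b^2\delta\le1$, both $|b|$ and $\mathbb Ef^2$ are at most $C$. Put $\bar\varphi(\xi,y)=\mathbb E[\varphi\mid\xi,y]$. Integrating by parts in $g_1$, and then in $\xi$ on each half-line, gives
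$$
\mathbb E\zeta\varphi=\mathbb E[\xi\bar\varphi-\partial_\xi\bar\varphi]=(1-2p)\,\phi(0)\,\big(\bar\varphi(0,1)-\bar\varphi(0,-1)\big). \tag{D1}
$$
Write $\phi_\pm=\phi(\cdot\mp\sqrt r)$. Each label has conditional probability at least $p$, so the density of $(Y_1,Y_2)$ is at least $p(1+\gamma)^{-1/2}\phi(Y_1)(\phi_++\phi_-)(Y_2)$. Moreover,
$$
\int\frac{(\phi_+-\phi_-)^2}{\phi_++\phi_-}=\int(\phi_++\phi_-)\tanh^2(\sqrt r\,x)\,dx\le4r .
$$
Cauchy–Schwarz in (D1) gives $(\mathbb E\zeta\varphi)^2\le C(1+r\sqrt\gamma)$. Hence $\Phi_{11}\le C\alpha(1+r\sqrt\gamma)$.

If $\psi\le\delta_0/3$, take $r=3\psi/\delta_0$ and $\gamma=C'(\alpha+\alpha^2\psi^2)$ with $C'$ large. Then
$$\Phi(\Gamma)\preceq2\operatorname{diag}(\Phi_{11},\Phi_{22})\prec\Gamma.$$

If $\psi>\delta_0/3$, apply (D1) to $\varphi=f(Y_1,y)$. The density of $(Y_1,y)$ is at least $p(1+\gamma)^{-1/2}\phi(Y_1)$, so $\Phi_0(\gamma)\le C\alpha\sqrt\gamma$. This is less than $\gamma$ for $\gamma=C'\alpha^2$.

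In both cases Proposition 3 gives $\cot^2\angle(\hat w,e)\le C\mathcal E^{-2}$ w.h.p. Since $\mathcal E\le1$, the angle is at least $c\,\mathcal E$. ∎

### 2. What the teacher stores

We turn to Theorem 1(b). By discarding features we may assume $\psi\le1/2$, which changes $\mathcal E$ by at most a factor two. Take $e$ as the first basis vector, and write $w=(w_1,w_\perp)$. Let $X_S$ be the first $N$ columns of $X$, and let $z=XX^+y$ be the projection of $y$ on the column space of $X$.

We use the standard fact that the singular values of an $m\times n$ standard Gaussian matrix, $m\ge n$, lie within $\sqrt n+t$ of $\sqrt m$, except with probability $2e^{-t^2/2}$.

Put $\mu_0=\mathbb E\xi y\in(0,\sqrt{2/\pi})$. The first entry of $X_S^\top(y-\mu_0\xi)$ is $o(M)$, and the others are conditionally Gaussian with variance $O(M)$. Hence, w.h.p.,
$$
|X_S^+y-\mu_0e|\le C\alpha^{-1/2}. \tag{D2}
$$

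**Lemma 3.** *Let $\alpha$ be large and $2/\alpha\le\psi\le1/2$. On an enlarged probability space,*
$$z=X_Sd+Ay+Bg,$$
*where $g$ is standard Gaussian and independent of $(X_S,y)$. W.h.p., $c\psi\le A\le C\psi$, $0\le B\le C\sqrt\psi$, $0\le d_1\le1$ and $|d_\perp|\le C\alpha^{-1/2}$.*

*Proof.* Let $y'=y-X_SX_S^+y$. After projection orthogonally to the columns of $X_S$, the extra columns span a uniformly random subspace of dimension $P-N$ in a space of dimension $M-N$. The projection of $y'$ on this subspace is
$$A_0y'+\sqrt{A_0(1-A_0)}\,|y'|\,n.$$
Here $A_0=(P-N)/(M-N)+o(1)$, and $n$ is a uniform unit vector orthogonal to $y$ and to the columns of $X_S$.

Realize $n$ as the normalization of $g-X_SX_S^+g-(g\cdot y')y'/|y'|^2$. This gives the decomposition, with $A=A_0+o(1)$, $B\le C\sqrt{A_0}$ and
$$d=X_S^+\big((1-A)y-Bg\big).$$
The bounds on $d$ follow from (D2) and $|X_S^+g|\le C\alpha^{-1/2}$. ∎

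### 3. Training the teacher at high temperature

**Lemma 4.** *Let $1/\alpha\le\psi\le1/2$, and fix a sufficiently small $\beta>0$. W.h.p. the following holds for all $|w|\le1$ and $\tau\in[0,1]$. The model with $P$ features fitted to the target*
$$t=\beta\tau\,y+(1-\beta\tau)\tanh(\beta Xw)$$
*has weights within $C\beta^{3/2}$ of $w^\circ=\beta(w+\tau X^+y)$.*

*Proof.* Given $(\xi,y)$, the law of $z$ is invariant under rotations of $\mathbb R^M$ that fix $\xi$ and $y$, and $|z|\le\sqrt M$. So $z$ is a bounded combination of $\xi$ and $y$ plus a uniformly oriented vector. In particular $\sum_\mu z_\mu^4\le CM$ w.h.p.

Since $X^\top y=X^\top z$, the gradient of the averaged loss at $w^\circ$ is $X^\top r/M$, where
$$
r=\tanh(\beta Xw+\beta\tau z)-\tanh(\beta Xw)-\beta\tau z+\beta\tau\tanh(\beta Xw).
$$
Using $|1-\tanh'x|\le\min(1,|x|)$, we get
$$
|r_\mu|\le\beta|z_\mu|\min\{1,\beta(|x_\mu\cdot w|+|z_\mu|)\}+\beta^2|x_\mu\cdot w|.
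$$
By Cauchy–Schwarz and the fourth moment bound, $|r|\le C\beta^{3/2}\sqrt M$. So the gradient has norm at most $C\beta^{3/2}$.

We have $|w^\circ|\le C\beta$. For weights of norm $O(\beta)$, at most $C\beta^2M$ logits exceed one in absolute value. By a union bound over subsets, deleting that many rows leaves $X$ with smallest singular value at least $c\sqrt M$. The averaged loss is therefore $c$-strongly convex on the ball of radius $\beta$ around $w^\circ$, and the claim follows. ∎

### 4. Training the student at low temperature

Fix a scale $s\in(0,1/2]$. Rescale the student's inputs to $\bar x=(\xi/s,x_\perp)\in\mathbb R^N$, with data matrix $\bar X$. A weight vector $\omega$ then has coordinates $\theta=(s\omega_1,\omega_\perp)$. For $\theta_1>0$,
$$
\tan\angle(\omega,e)=s\,m(\theta),\qquad m(\theta):=|\theta_\perp|/\theta_1 .
$$

**Lemma 5.** *There is $\varepsilon_0>0$, depending only on $p$, with the following property. Fix $s$ and $\eta>0$ with*
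$$\varrho:=(s\alpha)^{-1/2}+\eta s^{-2}\le\varepsilon_0.$$
*Let $g$ be standard Gaussian and independent of $(X_S,y)$. W.h.p. the following holds simultaneously for all $\theta$ with $\theta_1\in[1/2,2]$ and $m(\theta)\le2$, all $a,b\in[0,\varepsilon_0]$, and all targets $t$ with*
$$|t-\tanh(\bar X\theta+ay+bg)|\le\eta\sqrt M.$$
*The student fitted to $t$ exists, and its coordinates $\theta'$ satisfy $\theta'_1>0$ and*
$$m(\theta')\le\max\{m(\theta)-ca,\ 3/4\}+C\varrho.$$

*Proof.* Let $\mathcal K=\{\theta:\theta_1\in[1/4,4],\ |\theta_\perp|\le5\}$. Define the rescaled population gradient
$$
\mathcal G(\theta';\theta,a,b)=s^{-1}\,\mathbb E\big[\big(\tanh(\theta'\cdot\bar x)-\tanh(\theta\cdot\bar x+ay+bg)\big)\bar x\big],
$$
and let $\hat{\mathcal G}$ be its empirical version.

*A moment bound.* Let $\theta\in\mathcal K$ and $|a|,|b|\le1$. Let $L_1,L_2$ be linear forms in $(\bar x,y,g)$ of bounded norm. Then, for all integers $n\ge1$,
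$$
\mathbb E\big|\tanh'(\theta\cdot\bar x+ay+bg)\,L_1L_2\big|^n\le s\,n!\,C^n. \tag{D3}
$$
To see this, put $h=\theta\cdot\bar x+bg$. The expression inside the absolute value is at most $Ce^{-|h|}(1+Z)^2$. Here $Z$ is a sum of boundedly many absolute Gaussians of bounded variance, depending only on $(x_\perp,g)$. Given $(x_\perp,g)$, the density of $h$ is at most $Cs$. Integrating over $h$ first gives (D3).

The same calculation shows that the first and second derivatives of $\mathcal G$ are bounded on $\mathcal K$, uniformly in $s$ and $N$. The density of $\xi/s$ is at least $cs$ on $[-1,1]$. Restricting to that interval shows that $\partial_{\theta'}\mathcal G\succeq cI$ on $\mathcal K$.

*Uniform convergence.* For $|v|\le1$, consider the summand of $s\,v\cdot\hat{\mathcal G}$ as a function of $\Theta=(\theta',\theta,a,b,v)$. Its directional derivatives are sums of averages of terms as in (D3), once a difference of two values of $\tanh$ is written as an integral of $\tanh'$. Its increments therefore have $n$-th moments at most $s\,n!\,(C|\Theta-\Theta'|)^n$.

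By Bernstein's inequality, an increment of the centered sum over the $M$ samples exceeds $C|\Theta-\Theta'|(\sqrt{sMx}+x)$ with probability at most $2e^{-x}$. The parameter set is bounded and has dimension $3N+2$, and the summand vanishes at $v=0$. Chain over nets of mesh $2^{-l}$, with $x=CNl$ at level $l$. Since $s\alpha>1$, we obtain w.h.p.
$$
\sup|\hat{\mathcal G}-\mathcal G|\le\frac{C(\sqrt{sMN}+N)}{sM}\le C(s\alpha)^{-1/2}.
$$
Replacing the ideal target by $t$ changes $\hat{\mathcal G}$ by at most $C\eta s^{-2}$.

Now $|\mathcal G(\theta;\theta,a,b)|\le C(a+b)$. By strong convexity, $\mathcal G$ has a zero $\theta^\circ$ within $C\varepsilon_0$ of $\theta$. On a sphere of radius $C\varrho$ around $\theta^\circ$, the gradient of the empirical loss points strictly outward. So its minimizer exists, and $|\theta'-\theta^\circ|\le C\varrho$.

*The population drift.* It remains to bound $m(\theta^\circ)$. If $m(\theta)\le1/2$, then $m(\theta^\circ)\le3/4$ for $\varepsilon_0$ small. Assume therefore that $m(\theta)\ge1/2$.

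Let $\omega$ be the weight vector with coordinates $\theta$, and let $\vartheta\le\pi/4$ be its angle to $e$. Put
$$n=\sin\vartheta\,e-\cos\vartheta\,\omega_\perp/|\omega_\perp|.$$
This unit vector is orthogonal to $\omega$, so $h=x\cdot\omega$ and $x_n=x\cdot n$ are independent Gaussians.

By rotational symmetry, the population minimizer has weights $\lambda\omega+\nu n$, and $\nu=0$ when $a=0$. In the rescaled coordinates, $\omega$ and $n$ are bounded and uniformly linearly independent. Hence $\lambda=1+O(\varepsilon_0)$. By the implicit function theorem, $\nu$ has bounded first and second derivatives in $a$.

Differentiating the stationarity equation in the direction $n$ gives
$$
\partial_a\nu\big|_{a=0}=\frac{\mathbb E[y\,x_n\tanh'(h+bg)]}{\mathbb E\tanh'(\lambda h)},\qquad
\mathbb E[y\,x_n\mid h]=2(1-2p)\,\phi\Big(\frac{h}{|\omega|\tan\vartheta}\Big).
$$
Here $|\omega|\tan\vartheta\ge|\theta_\perp|\ge1/4$. The density of $h$ is at least $cs$ on $[-1,1]$ and at most $Cs$ everywhere. So the derivative is at least $c$, and $ca\le\nu\le Ca$ for $\varepsilon_0$ small. Consequently
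$$
m(\theta^\circ)=\frac{\lambda|\theta_\perp|-\nu\cos\vartheta}{\lambda\theta_1+\nu s\sin\vartheta}\le m(\theta)-ca .
$$
Since $m$ is Lipschitz on $\mathcal K$, the lemma follows. ∎

### 5. Proof of Theorem 1(b)

*Initialization.* Apply Lemma 4 to the first $N$ features, with $w=0$, $\tau=1$ and $\beta$ small. This is (1) with $\tilde h=0$ and $\chi=1-\beta$. By (D2), the first student makes an acute angle with $e$ whose tangent is at most $s_0=C\alpha^{-1/2}$.

Let $L$ be a large constant, chosen below. If $\psi<L\alpha^{-1/2}$, then $s_0\le CL\,\mathcal E$ and we are done. Assume from now on that $\psi\ge L\alpha^{-1/2}$.

*One round.* Suppose the current student has unit direction $w$, with $w_1>0$ and $\tan\angle(w,e)\le s$. Suppose also that
$$L/(\alpha\psi)\le s\le s_0.$$
Set $\tau=\varepsilon s/\sqrt\psi$, where $\varepsilon$ is a small constant. For $\alpha$ large, $\tau\le C\alpha^{-1/4}\le1$.

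Train the large model on (1) with $\chi=1-\beta\tau$, using as temperature the norm of the student's weights divided by $\beta$. By Lemma 4, its logits satisfy
$$|\tilde h/\beta-Xw-\tau z|\le C\sqrt{\beta M}.$$
Then train a new student from $\tilde h$, with $\chi=1$ and $T=\beta s$. By Lemma 3, its target has the form required by Lemma 5, with
$$
\theta=\Big(w_1+\tau d_1,\ \frac{w_\perp+\tau d_\perp}{s}\Big),\qquad a=\frac{\varepsilon A}{\sqrt\psi},\qquad b=\frac{\varepsilon B}{\sqrt\psi},\qquad\eta=\frac{C\sqrt\beta}{s}.
$$
Choose $\varepsilon$ so that $a,b\le\varepsilon_0$. Then $a\ge c\sqrt\psi$ and $\theta_1\in[1/2,2]$. Our assumptions on $\psi$ and $s$ give
$$
m(\theta)\le1+\frac{C}{\sqrt{\alpha\psi}}\le1+\frac{C\sqrt\psi}{L},\qquad(s\alpha)^{-1/2}\le\sqrt{\psi/L}.
$$
Choose $L$ large, and then $\beta$ small depending on $(p,\alpha,\psi)$. Lemma 5 gives $m(\theta')\le1-c_1\sqrt\psi$ for a constant $c_1>0$. The new student thus satisfies the same angle bound with $s$ replaced by $(1-c_1\sqrt\psi)s$.

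*Iteration.* After at most $C\psi^{-1/2}\log\alpha$ rounds, $s<L/(\alpha\psi)\le C\mathcal E$. The scales are deterministic, and their number does not depend on $N$. Lemmas 4 and 5 are uniform over the current student. So all rounds succeed w.h.p. on the same training set.

*Number of passes.* In Lemmas 4 and 5, the outward derivative on the localizing sphere is bounded below independently of $N$. By convexity, every point whose gradient is below a fixed tolerance lies inside that sphere, and satisfies the same conclusions. The averaged losses have $C$-Lipschitz gradients, and their minimizers have norm bounded independently of $N$. Gradient descent therefore reaches the tolerance in a number of passes that does not depend on $N$, and the noise in these passes is negligible. ∎
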